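# Can one posterior answer to two priors? Precision, invulnerability, and the stopping rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inferential model (IM) is *invulnerable*, in the sense of Martin (2023), if a scrutinizer who knows the method cannot expect to profit from the bets it accepts. With a single prior, the Bayes posterior is invulnerable. With a vacuous prior, precise IMs are vulnerable. So how much prior imprecision can a precise IM tolerate? In binomial, Poisson and normal-mean models, and in every exponential family whose natural parameter space is all of $\mathbb R^d$, the answer is none: no precise IM is invulnerable under two different prior densities. Under negative binomial sampling, however, the ordinary posterior is invulnerable under an infinite-dimensional class of priors. I characterize this class in every dominated model. For Bernoulli trials with the success probability in a compact subinterval of $(0,1)$, some stopping rule makes precision and invulnerability compatible under finitely many priors exactly when their density ratios are positive and continuous. The sample size can have exponential tails exactly when the ratios are also analytic, and superexponential tails only when the priors coincide. In the analytic case, the least attainable vulnerability at a fixed sample size is exponentially small, and no smaller.

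## 1 Introduction

A statistician who is unsure of the prior will often report a single posterior distribution anyway. If the plausible priors are close together, this looks harmless. But the report will be examined by people who may hold any one of those priors, and it is fair to ask whether one distribution can stand up to all of them.

Building on Fisher (1957), Martin (2023) gave this kind of scrutiny a precise form. A scrutinizer picks a hypothesis and a price. The statistician buys a bet on the hypothesis whenever his data-dependent lower probability exceeds that price. His IM is *invulnerable* if no such arrangement has negative expected payoff under any prior in the credal set. Martin shows that generalized Bayes is invulnerable, and that invulnerability implies an error-rate property called validity.

For precise, i.e., additive, IMs, these results settle the two extremes. With one prior, the Bayes posterior is invulnerable. With a vacuous prior, the false confidence theorem (Balch et al. 2019) rules out validity, and hence invulnerability. Later accounts of false confidence also take the prior to be vacuous (Martin 2024, 2025). For partial priors, Martin (2022) gives contraction-type conditions under which a given IM is invalid. But validity cannot decide the intermediate cases in general, because a precise IM can be valid under many priors at once (Section 3).

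The other closely related work is in formal epistemology. For a precise IM and one prior, invulnerability is the *Simple Trust* principle of Dorst (2020), restricted to hypotheses about the parameter. Dorst et al. (2021) study its extension to random variables, *Total Trust*, and characterize it on finite spaces. Weatherson (2026) shows that several finite-space deference results do not extend to infinite spaces, and Molinari (2023) proposes deference principles for imprecise agents. To my knowledge, nobody has asked which statistical models allow one precise IM to be invulnerable under two priors.

The answer depends on the sampling plan. After the setup in Section 2, Proposition 1 shows that, in many standard exponential families, any two distinct prior densities make every precise IM vulnerable, however close the densities are. Proposition 2 characterizes, in any dominated model, the priors under which a given Bayes posterior is invulnerable, and Proposition 3 finds them explicitly in two models. For example, under negative binomial sampling, the posterior from a $\mathsf{Beta}(a,b)$ prior is invulnerable under $\mathsf{Beta}(a',b')$ exactly when $b'=b$ and $a\le a'\le a+1$. Under binomial sampling, with proportional likelihoods, no precise IM is invulnerable under any two of these priors. Section 5 turns this contrast into a design question. Proposition 4 says when a stopping rule can provide protection, and Proposition 5 bounds the loss that is unavoidable at a fixed sample size.

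## 2 Problem setup

### 2.1 Precise IMs and partial priors

The parameter $\Theta$ takes values in a Borel set $\mathbb T\subseteq\mathbb R^d$. Given $\Theta=\theta$, the data $Y\in\mathbb Y$ have a jointly measurable density $p_\theta(y)$ with respect to a $\sigma$-finite measure $\mu$. Throughout, a *prior* is a probability on $\mathbb T$ with a Lebesgue density.

For a prior $Q$, write $\mathsf P_Q$ and $\mathsf E_Q$ for probability and expectation under the joint law of $(Y,\Theta)$, and $\Gamma^Q_y$ for the posterior. For a measure $\nu$, the notation $\nu h$ or $\nu(h)$ means $\int h\,d\nu$, while $h\nu$ is the measure with density $h$ relative to $\nu$.

A *precise IM* is any Markov kernel $y\mapsto\Pi_y$ from $\mathbb Y$ to $\mathbb T$. It is countably additive, but it need not be a posterior, have a density, or depend only on a sufficient statistic.

**Definition 1.** The *vulnerability* of $\Pi$ under $Q$ is

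$$V_Q(\Pi)=\sup_{H,\beta}\ \mathsf E_Q\big[\{\beta-1(\Theta\in H)\}\,1\{\Pi_Y(H)>\beta\}\big],$$

where $H\subseteq\mathbb T$ is Borel and $\beta\in[0,1]$. The IM is *invulnerable under $Q$* if $V_Q(\Pi)=0$.

When the model is the lower envelope of $\{\mathsf P_Q:Q\in\mathscr C\}$, Martin's definition asks for exactly this under every $Q\in\mathscr C$. Note that $V_Q(\Pi)$ is nonnegative and convex in $Q$.

A *test* is a measurable map $\phi:\mathbb Y\to[0,1]$, and its *power function* is $W(\theta)=\int\phi\,p_\theta\,d\mu$. Let $\mathcal W$ be the set of power functions. With $Q$ fixed and $g\in L^1(Q)$, put

$$Jg(y)=\int g(\theta)p_\theta(y)\,Q(d\theta),\qquad S(g)=\int (Jg)^+d\mu .$$

Then

$$S(g)=\mathsf E_Q(\Gamma^Q_Yg)^+=\max_{W\in\mathcal W}Q(gW).\tag{1}$$

### 2.2 From hypotheses to gambles

The scrutinizer may bet only on hypotheses. On a continuous parameter space, though, a finely scattered hypothesis can imitate any bounded gamble. This is the purification idea of Dvoretzky et al. (1951). In the language of Dorst et al. (2021), the next lemma says that Simple and Total Trust about $\Theta$ coincide in the present setting.

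**Lemma 1.** *A precise IM $\Pi$ is invulnerable under $Q$ if and only if*

$$\mathsf E_Q\big[h(\Theta)\,1\{\Pi_Yh>0\}\big]\ge0\quad\text{for every bounded Borel }h.\tag{2}$$

*Proof.* For sufficiency, take $h=1_H-\beta$.

For necessity, write $\Gamma=\Gamma^Q$ and let $g:\mathbb T\to[0,1]$ be Borel. Choose refining finite Borel partitions $\mathcal C_k$ that separate points and on whose cells $g$ oscillates by at most $1/k$. Form a random hypothesis $H_k$ by including each $C\in\mathcal C_k$ with probability $\inf_Cg$, independently of the other cells and of $(Y,\Theta)$.

For any probability $\nu$, the mean of $\nu(H_k)$ is within $1/k$ of $\nu g$, and its variance is at most $\max_{C\in\mathcal C_k}\nu(C)$. This maximum decreases to the mass $\alpha(\nu)$ of the largest atom of $\nu$. So $\nu(H_k)\to\nu g$ in mean square when $\nu$ is nonatomic, as $\Gamma_y$ is. Averaging the invulnerability inequality over $H_k$ gives

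$$\mathsf E\big[\{\Gamma_Y(H_k)-\beta\}\,1\{\Pi_Y(H_k)>\beta\}\big]\ge0.\tag{3}$$

First take $\beta\in(0,1)$ and $g\equiv\beta/2$. Any given atom belongs to $H_k$ with probability $\beta/2$, so the left side of (3) is at most

$$\mathsf E|\Gamma_Y(H_k)-\beta/2|-(\beta/2)^2\,\mathsf P_Q\{\alpha(\Pi_Y)>\beta\}.$$

The first term tends to zero. Since $\beta$ is arbitrary, $\Pi_Y$ is almost surely nonatomic.

For general $g$, it follows that $\Gamma_Y(H_k)\to\Gamma_Yg$ and $\Pi_Y(H_k)\to\Pi_Yg$ in probability. Thus (3) yields

$$\mathsf E_Q[(\Gamma_Yg-\beta)1\{\Pi_Yg>\beta\}]\ge0$$

whenever $\mathsf P_Q(\Pi_Yg=\beta)=0$. Let $\beta\downarrow1/2$ through such values. Taking $g=(1+h)/2$, with $h$ scaled so that $|h|\le1$, gives (2). ∎

## 3 Rigidity

Consider an exponential family

$$p_\theta(y)=e^{\theta^\top T(y)}/Z(\theta),\qquad \mathbb T\subseteq\Omega=\{\theta\in\mathbb R^d:Z(\theta)<\infty\}.$$

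Here $Y$ can be the whole sample, together with any auxiliary randomization. The natural parameter space $\Omega$ is all of $\mathbb R^d$ for binomial, multinomial and Poisson models, for normal models with known covariance, and for logistic and Poisson regression.

**Proposition 1 (two priors are too many).** *Suppose a precise IM is invulnerable under both $Q_0$ and $Q_1$. If $\Omega=\mathbb R^d$, then $Q_0=Q_1$. More generally, if $L$ is a linear subspace with $\Omega+L=\Omega$, then $dQ_1/d(Q_0+Q_1)$ has a version that is constant on every translate of $L$.*

The proof shows that invulnerability forces a family of functions to have unbiased estimators, and hence to extend to complex parameter values. The following lemma then applies.

**Lemma 2.** *Let $A\subseteq\mathbb R^k$ have positive Lebesgue measure, and let $r:A\to[0,\infty)$. Suppose that for each rational $t\ge0$ there is an entire function $G_t$ on $\mathbb C^k$ with $(1+tr)G_t=G_0\neq0$ at every point of $A$. Then $r$ is constant.*

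*Proof.* On $A$ we have $r=G_0/G_1-1$, and so

$$\{G_1+t(G_0-G_1)\}\,G_t=G_0G_1 .$$

Both sides are entire and $A$ has positive measure, so this holds on $\mathbb C^k$. On the connected open set $U=\{G_0G_1\ne0\}$, the holomorphic function $\tilde r=G_0/G_1-1$ therefore omits $-1/t$ for every rational $t>0$.

Suppose $\tilde r$ is nonconstant. Its image is then open, so it omits all of $(-\infty,0]$. With the principal square root, $(1+\sqrt{\tilde r})^{-1}$ is holomorphic and bounded on $U$. It extends to $\mathbb C^k$ by Riemann's extension theorem, and is constant by Liouville's theorem. This is a contradiction. ∎

*Proof of Proposition 1.* Put $Q=(Q_0+Q_1)/2$, $\Gamma=\Gamma^Q$ and $r=dQ_1/d(Q_0+Q_1)\in[0,1]$. Fix $t\ge0$ and a bounded $g$, and let $h=g/(1+tr)$. The measure $(1+tr)Q$ is a positive combination of $Q_0$ and $Q_1$. Applying Lemma 1 to $h-\beta$ under each of these gives, for $\beta>0$,

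$$\beta\,\mathsf P_Q(\Pi_Yh>\beta)\le\beta\,\mathsf E_Q\big[\{1+tr(\Theta)\}1\{\Pi_Yh>\beta\}\big]\le\mathsf E_Q\big[\Gamma_Yg\;1\{\Pi_Yh>\beta\}\big].$$

Integrate over $\beta$, as in the proof of Doob's maximal inequality, to get

$$\tfrac12\|(\Pi_Yh)^+\|_2^2\le\mathsf E_Q[\Gamma_Yg\,(\Pi_Yh)^+],$$

where norms are in $L^2(\mathsf P_Q)$. Hence $\|(\Pi_Yh)^+\|_2\le2\|\Gamma_Yg\|_2$.

Define the probability $M(\cdot)=\mathsf E_Q\Pi_Y(\cdot)$. Applying the last bound to $\pm g$ gives

$$\big|M\{g/(1+tr)\}\big|\le2\|\Gamma_Yg\|_2 .$$

So $\Gamma_Yg\mapsto M\{g/(1+tr)\}$ is a well-defined bounded linear functional. By the Riesz theorem, there is a square-integrable statistic $\psi_t(Y)$ such that, for all bounded $g$,

$$M\{g/(1+tr)\}=\mathsf E_Q\{\psi_t(Y)g(\Theta)\}=Q(gF_t),\qquad F_t(\theta)=\int\psi_t\,p_\theta\,d\mu .$$

Thus $(1+tr)F_t$ is a $Q$-density of $M$, whatever the value of $t$. This density is positive almost everywhere. Indeed, $H=\{F_0>0\}$ has $\Pi_Y(H)=1$ almost surely, so invulnerability under $Q$ gives $Q(H)\ge\beta$ for every $\beta<1$. Therefore

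$$(1+tr)F_t=F_0>0\qquad Q\text{-almost everywhere}.\tag{4}$$

Let $A$ be the set of $\theta$ at which the Lebesgue density of $Q$ is positive and, for all rational $t\ge0$, both (4) holds and $\int\psi_t^2p_\theta\,d\mu<\infty$. Then $Q(A)=1$. For $\theta_0\in A$ and $v\in L$, the Cauchy–Schwarz inequality gives

$$\Big(\int|\psi_t|\,e^{v^\top T}p_{\theta_0}\,d\mu\Big)^2\le\frac{Z(\theta_0+2v)}{Z(\theta_0)}\int\psi_t^2\,p_{\theta_0}\,d\mu<\infty .$$

Hence $G_t(v)=\int\psi_te^{v^\top T}p_{\theta_0}\,d\mu$ is entire on the complexification of $L$. When $\theta_0+v\in A$, it equals $F_t(\theta_0+v)Z(\theta_0+v)/Z(\theta_0)$.

By (4) and Lemma 2, $r$ is constant on $A\cap(\theta_0+L)$ whenever this set has positive measure within $\theta_0+L$. By Fubini's theorem, that is the case for $Q$-almost every $\theta_0$. Finally, if $L=\mathbb R^d$, then $Q_1=2rQ$ with $r$ constant, so $Q_1=Q=Q_0$. ∎

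In a normal model with unknown mean and variance, for instance, the two priors must agree on the conditional distribution of the mean given the variance. Note also that the condition concerns $\Omega$ and not $\mathbb T$. Confining both priors to a tiny interval does not help.

Proposition 1 could not have been obtained through validity. For a precise IM, validity under $Q$ means that $\mathsf P_Q\{\Pi_Y(B)<\alpha,\ \Theta\in B\}\le\alpha$ for all $B$ and all $\alpha\in[0,1]$. Take one Bernoulli trial, and let $\Pi_1$ and $\Pi_0$ be the uniform-prior posteriors, with densities $2\theta$ and $2(1-\theta)$. Let $Q$ be any mixture of these two.

- If $\Pi_y(B)<\alpha$ for both values of $y$, the probability in question is $Q(B)<\alpha$.
- If this holds for just one $y$, the probability is $\mathsf P_Q(Y=y,\Theta\in B)\le\Pi_y(B)<\alpha$, since the density of $Q$ is at most 2.

So this IM is valid under a whole segment of priors, but invulnerable only under the uniform one.

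## 4 Invulnerable posteriors

### 4.1 A characterization

One might guess that the condition on $\Omega$ is an artifact of the proof. It is not. Return to a general dominated model, fix a prior $Q$, and ask under which other priors $\rho Q$ the posterior $\Gamma^Q$ is invulnerable.

**Definition 2.** A Borel function $m:\mathbb T\to[0,1]$ is a *multiplier* if, for every $W\in\mathcal W$, the product $mW$ agrees $Q$-almost everywhere with a power function.

In words, the power of any test can be scaled by the unknown factor $m(\theta)$ without collecting more data. Constants in $[0,1]$ are always multipliers.

**Proposition 2 (when Bayes survives a rival prior).** *For a prior $\rho Q$, the following are equivalent.*

*(a) $\Gamma^Q$ is invulnerable under $\rho Q$.*

*(b) $(1+t\rho)^{-1}$ is a multiplier for every $t>0$.*

*(c) $\rho$ is an $L^1(Q)$-limit of functions $c(1-m)$, with $c>0$ and $m$ a multiplier.*

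*Proof.* The set $\mathcal W\subseteq L^\infty(Q)$ is the image of the set of tests under the adjoint of $J:L^1(Q)\to L^1(\mu)$. It is therefore convex and weak\* compact, and by (1) its support function is $S$. By separation, $m$ is a multiplier if and only if $S(mh)\le S(h)$ for all bounded $h$.

By Lemma 1, statement (a) is equivalent to

$$\int_{\{Jh>0\}}J(\rho h)\,d\mu\ge0\quad\text{for all bounded }h.\tag{5}$$

If (5) holds, then

$$S\{(1+t\rho)h\}\ge\int_{\{Jh>0\}}J(h+t\rho h)\,d\mu\ge S(h).$$

Replacing $h$ by $h/(1+t\rho)$ gives (b).

Next, $t^{-1}\{1-(1+t\rho)^{-1}\}$ increases to $\rho$ as $t\downarrow0$, so (b) implies (c).

Finally, if $m$ is a multiplier, then

$$\int_{\{Jh>0\}}J\{(1-m)h\}\,d\mu\ge S(h)-S(mh)\ge0 .$$

The left side of (5) is linear and $L^1(Q)$-continuous in $\rho$, so (c) implies (a). ∎

The passage between (5) and (b) is the resolvent argument familiar from positive contraction semigroups (Phillips 1962), applied here to multiplication by $\rho$.

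### 4.2 Illustration

Waiting-time models have many multipliers. Recall that a *Bernstein function* is a finite function on $(0,\infty)$ of the form

$$c_0+c_1\theta+\int_0^\infty(1-e^{-s\theta})\,\nu(ds),$$

with $c_0,c_1\ge0$ and $\nu$ a positive measure. Equivalently, it is nonnegative with a completely monotone derivative. Both the Bernstein and the completely monotone functions are closed under finite pointwise limits (Schilling et al. 2012, Chs. 1 and 3).

**Proposition 3 (waiting times).** *Let $Q$ have a positive density on $\mathbb T$, and let $\rho Q$ be a prior.*

*(a) Let $Y$ count the failures before the $k$th success, with success probability $\theta\in\mathbb T=(0,1)$. Then $\Gamma^Q$ is invulnerable under $\rho Q$ if and only if, almost everywhere,*

$$\rho(\theta)=c-\sum_{j\ge1}b_j(1-\theta)^j,\qquad b_j\ge0,\quad\sum_jb_j\le c<\infty .\tag{6}$$

*(b) Let $Y$ be the sum of $k$ independent exponential lifetimes with rate $\theta\in\mathbb T=(0,\infty)$. Then $\Gamma^Q$ is invulnerable under $\rho Q$ if and only if $\rho$ agrees almost everywhere with a Bernstein function.*

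*Proof.* In (a), $p_\theta(y)=\binom{y+k-1}{y}\theta^k(1-\theta)^y$. The ratio $(1-\theta)^jp_\theta(y)/p_\theta(y+j)$ is free of $\theta$ and at most 1. Shifting a test by $j$ and weighting it by this ratio shows that $(1-\theta)^j$ is a multiplier. In (b), $p_\theta(y)\propto\theta^ky^{k-1}e^{-\theta y}$, and the same argument shows that $e^{-s\theta}$ is a multiplier for each $s>0$. Sufficiency follows in both cases, since (5) is preserved by integrable positive mixtures and increasing limits. The linear term in (b) is the increasing limit of $(1-e^{-s\theta})/s$ as $s\downarrow0$.

For necessity, let $m_t=(1+t\rho)^{-1}$, a multiplier by Proposition 2. Taking $W\equiv1$ shows that $m_t$ agrees almost everywhere with a nonzero power function, which is positive and continuous. So $\rho$ has a finite continuous version. Using that version, the identities below hold everywhere. Put $\rho_t=(1-m_t)/t$, which increases to $\rho$ as $t\downarrow0$.

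In (a), apply the multiplier property to the test $1(y=0)$ and cancel $\theta^k$. This shows that $m_t$ is a power series in $1-\theta$ with nonnegative coefficients. Since $m_t\le1$, the coefficients sum to at most 1. So $\rho_t$ has the form (6), with constant term at most $2\rho_t(1/2)\le2\rho(1/2)$. Along a sequence $t\downarrow0$ all its coefficients converge. Dominated convergence and Fatou's lemma then give (6) for $\rho$.

In (b), use the test $1(y\le\varepsilon)$. This shows that $m_t(\theta)\int_0^\varepsilon e^{-\theta y}y^{k-1}dy$ is the Laplace transform of a nonnegative function, hence completely monotone. Divide by $\varepsilon^k/k$ and let $\varepsilon\downarrow0$ to see that $m_t$ is completely monotone. So $\rho_t$, and hence $\rho$, is a Bernstein function. ∎

For beta priors, $\rho(\theta)\propto\theta^{a'-a}(1-\theta)^{b'-b}$. In (6), $\rho$ has a finite positive limit at $\theta=1$, which forces $b'=b$. The binomial series then shows that (6) holds exactly when $0\le a'-a\le1$, as claimed in Section 1. Binomial and negative binomial sampling are the textbook pair of designs that give the same posterior (Lindley and Phillips 1976). The posterior is protected against these rival priors under the second design, and against none under the first.

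The simplest case has a direct explanation. If $k=1$ and $\rho(\theta)\propto\theta$, then $\Gamma^Q_y$ is the conditional law of $\Theta$ given $Y\ge y$ under the *rival* prior. To the rival, the statistician appears to condition on true but incomplete information drawn from a nested family of events. Such information is known to be safe to act on (Geanakoplos 1989; Dorst 2020).

The shift argument also shows that Proposition 1 is sharp among nondegenerate families $p_\theta(y)\propto e^{\theta y}w(y)$ with $w$ log-concave on $\mathbb R$ or $\mathbb Z$. Suppose $\Omega\ne\mathbb R$. After a reflection if necessary, $\theta^*=\sup\Omega$ is finite. Then $e^{\theta^*y}w(y)$ is nondecreasing, since otherwise log-concavity would make its right tail decay exponentially and $\Omega$ would extend past $\theta^*$. Shifting tests by 1 shows that $e^{\theta-\theta^*}$ is a multiplier, so Proposition 2 applies with $\rho\propto1-e^{\theta-\theta^*}$. In these families, therefore, *some precise IM is invulnerable under two distinct priors if and only if $\Omega\neq\mathbb R$.*

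## 5 Protection by design?

### 5.1 Stopping rules

Now suppose that the priors are given and the statistician chooses the design. Let $X_1,X_2,\ldots$ be Bernoulli trials with success probability $\theta$ in a compact interval $\mathbb T\subset(0,1)$, and let $\kappa>0$ be the distance from $\mathbb T$ to $\{0,1\}$. Let $Q_0$ have a positive density on $\mathbb T$, and let $Q_i=\rho_iQ_0$, for $i=1,\ldots,I$, be further priors.

A *stopping rule* is a stopping time $N$ of the trials that is almost surely finite for each $\theta\in\mathbb T$. The data are the word $Y=(X_1,\ldots,X_N)$. Put

$$\tau(n)=\sup_{\theta\in\mathbb T}\mathsf P_\theta(N>n).$$

The rule has *exponential tails* if $\limsup_n\tau(n)^{1/n}<1$, and *superexponential tails* if $\tau(n)^{1/n}\to0$. Call it *protective* if some precise IM based on $Y$ is invulnerable under all of $Q_0,\ldots,Q_I$, and hence under their convex hull.

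**Proposition 4 (smoothness determines the cost of protection).**

*(a) A protective rule exists if and only if every $\rho_i$ has a strictly positive continuous version.*

*(b) A protective rule with exponential tails exists if and only if every $\rho_i$ has a strictly positive version that is real analytic on a neighborhood of $\mathbb T$.*

*(c) A protective rule with superexponential tails exists if and only if the priors all coincide.*

*In (a) and (b), the IM can be taken to be the ordinary posterior $\Gamma^{Q_0}$. The rule can begin with any prescribed number $n_0$ of trials, and the law of $N-n_0$ need not depend on $n_0$.*

The construction uses *Bernoulli factories*. A factory for $f:\mathbb T\to(0,1)$ is a stopping rule whose terminal words are labeled success or failure, so that success has probability $f(\theta)$. I use three known facts.

- Every continuous $f$ has a factory (Keane and O'Brien 1994).
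- Every real analytic $f$ has a factory with exponential tails at each $\theta$ (Nacu and Peres 2005, Theorem 2).
- A random sum of nonnegative i.i.d. terms has exponential tails if the terms and their number do, even when the number depends on the terms (ibid., Proposition 12).

The necessity proofs use the following lemma, in which $\|\nu\|=\sup_{|h|\le1}\nu h$.

**Lemma 3.** *Let $\mathbb Y$ be countable. For every precise IM $\Pi$, prior $Q$ and $y\in\mathbb Y$, there is a power function $W$ with*

$$\|\mathsf P_Q(Y=y)\,\Pi_y-WQ\|\le2V_Q(\Pi).$$

*Proof.* Write $p=\mathsf P_Q(Y=y)$, $V=V_Q(\Pi)$ and $\Gamma=\Gamma^Q$. I first claim that

$$p\,\Pi_yh\le S(h)+2V\quad\text{whenever }|h|\le1.\tag{7}$$

We may assume $\Pi_yh>0$. Fix $0\le s<\Pi_yh$ and a finite set $F\subseteq\mathbb Y$. Consider the nonatomic part of $\Pi_y$ and the measures $\Gamma_{y'}$, for $y'\in F$. These are finitely many nonatomic measures. By Lyapunov's convexity theorem (see Dvoretzky et al. 1951), there is a set $H$ such that $1_H$ and $(1+h)/2$ have equal integrals under each of them.

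Add the countably many atoms of $\Pi_y$ to $H$. This changes none of those integrals, and it ensures that $\Pi_y(H)>\beta:=(1+s)/2$. Hence

$$V\ge\tfrac12\mathsf E_Q\big[(s-\Gamma_Yh)\,1\{\Pi_Y(H)>\beta\}\big]-\mathsf P_Q(Y\notin F)\ge\tfrac12\{sp-S(h)\}-\mathsf P_Q(Y\notin F).$$

Letting $F\uparrow\mathbb Y$ and $s\uparrow\Pi_yh$ proves (7).

By (1), inequality (7) says that $\sup_{|h|\le1}\min_\phi\{p\,\Pi_yh-Q(hW_\phi)\}\le2V$, where $W_\phi$ is the power function of $\phi$. The expression in braces is affine and continuous in each argument, and $\phi$ ranges over the compact convex set $[0,1]^{\mathbb Y}$. The minimax theorem (Sion 1958) allows the supremum and minimum to be exchanged. ∎

*Proof of Proposition 4.* Begin with necessity, and fix a terminal word $y$. For each $Q$ in the convex hull of the priors, Lemma 3 gives $\Pi_y=G_QQ$, where $G_Q$ is a positive multiple of a nonzero power function. In particular,

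$$\rho_i=G_{Q_0}/G_{Q_i}\quad\text{almost everywhere}.$$

A nonzero power function $W$ is strictly positive on $\mathbb T$. It is also continuous, because $W$ and $1-W$ are both sums of nonnegative continuous functions and hence both lower semicontinuous. This proves necessity in (a).

For a word $w$ of length $|w|$, the likelihood $p_\theta(w)$ is a polynomial in $\theta$, and

$$|p_z(w)|\le(1+|z-\theta|/\kappa)^{|w|}\,p_\theta(w),\qquad z\in\mathbb C,\ \theta\in\mathbb T.\tag{8}$$

With exponential tails, the series defining a power function therefore converges uniformly on a complex disc about each $\theta\in\mathbb T$. This proves necessity in (b).

With superexponential tails, the series defines an entire function. For $t\ge0$, put $G_t=G_Q/(1+t)$ with $Q=(Q_0+tQ_i)/(1+t)$. Then $(1+t\rho_i)G_t=G_0>0$ on $\mathbb T$, using the continuous version of $\rho_i$. Lemma 2 gives $\rho_i\equiv1$. This proves (c), whose converse is immediate.

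For sufficiency in (a) and (b), choose $\varepsilon>0$ with $\varepsilon\rho_i<1$ for all $i$, and take a factory for each $\varepsilon\rho_i$. Observe $n_0$ trials. Then carry out stages $i=1,\ldots,I$, where stage $i$ runs the $i$th factory repeatedly, on fresh trials, until it first succeeds.

Fix $i$. For a terminal word $y$ and a failure word $w$ of the $i$th factory, let $y*w$ be the word obtained by inserting $w$ at the start of stage $i$. This is again a terminal word, and $p_\theta(y*w)=p_\theta(y)p_\theta(w)$. Terminal words split uniquely into factory runs, so the map $(y,w)\mapsto y*w$ is injective.

Given a test $\phi$ with power function $W$, define $\phi'(y*w)=\phi(y)$, and set $\phi'=0$ on all other words. The power function of $\phi'$ is

$$W(\theta)\sum_wp_\theta(w)=\{1-\varepsilon\rho_i(\theta)\}\,W(\theta).$$

Thus $1-\varepsilon\rho_i$ is a multiplier, and Proposition 2(c) shows that $\Gamma^{Q_0}$ is invulnerable under $Q_i$. It is also invulnerable under $Q_0$, by taking $m=0$.

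In the analytic case, use factories with exponential tails. Each stage contains a geometric number of runs, so $N$ has exponential tails at each $\theta$. Summing (8) over the words of length $n$ on which $N>n$, and using compactness of $\mathbb T$, makes the bound uniform in $\theta$. ∎

This separates some familiar credal sets. The $\varepsilon$-contamination and density-ratio neighborhoods of $Q_0$ contain priors whose ratio to $Q_0$ has a jump. So no stopping rule protects any precise IM against them.

The imprecise beta model (Walley 1991), truncated to $\mathbb T$, behaves differently. Its priors are proportional to $\rho^\gamma Q_0$, for $0\le\gamma\le1$ and a single positive analytic $\rho$. For $0<\gamma<1$,

$$\rho^\gamma\propto\int_0^\infty\{1-(1+t\rho)^{-1}\}\,t^{-1-\gamma}\,dt .$$

By Proposition 2(b) and the linearity of (5), the exponential-tailed rule built for $\rho$ protects the posterior against this whole family.

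### 5.2 The size of the loss

At a fixed sample size, Proposition 1 says that some loss is unavoidable, but not how much. Keep the priors of Section 5.1, and define

$$v_n=\inf_\Pi\ \max_{0\le i\le I}V_{Q_i}(\Pi),$$

where the infimum is over all precise IMs based on $(X_1,\ldots,X_n)$.

**Proposition 5 (exponentially small, but no smaller).** *If the priors do not all coincide, there is $C<\infty$ such that $v_n\ge e^{-Cn}$ for all $n\ge1$. If the $\rho_i$ are as in Proposition 4(b), there is $c>0$ such that $v_n\le e^{-cn}$ for all large $n$.*

*Proof.* For the upper bound, use the rule from Proposition 4(b) with $n_0=\lfloor n/2\rfloor$. Report the posterior at time $N$ if $N\le n$, and $Q_0$ otherwise. The payoff of each bet differs from that of the invulnerable IM only when $N>n$, and then by at most 1. This event has exponentially small probability.

The lower bound is a quantitative version of Lemma 2. We may assume $Q_1\ne Q_0$. Write $\rho=\rho_1$ and $Q_t=(1-t)Q_0+tQ_1$ for $t\in[0,1]$.

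*Step 1: a Remez-type inequality.* For $\delta>0$ and $R\ge2$, there is $B=B(\delta,R)$ such that every polynomial $D$ of degree at most $2n$ satisfies

$$\max_{|z|\le R}|D(z)|\le B^n\sup_A|D|\quad\text{if }A\subseteq\mathbb T\text{ and }Q_t(A)\ge\delta\text{ for some }t.\tag{9}$$

Indeed, by absolute continuity, such an $A$ has Lebesgue measure at least some $\ell=\ell(\delta)>0$. It therefore contains $2n+1$ points spaced at least $\ell/(8n)$ apart. Lagrange interpolation at these points gives (9) with the factor

$$\sum_{j=0}^{2n}\frac{\{8n(R+1)/\ell\}^{2n}}{j!\,(2n-j)!}\le\{8e(R+1)/\ell\}^{2n}.$$

*Step 2: rational approximation of $\rho$.* Suppose the lower bound fails. Then there is a sequence of pairs $(n,\Pi)$ along which

$$\eta:=2\kappa^{-n}\max\{V_{Q_0}(\Pi),V_{Q_1}(\Pi)\}\quad\text{satisfies}\quad\eta^{1/n}\to0 .$$

All limits below are along this sequence. Fix any $y\in\{0,1\}^n$. Since $\mathsf P_{Q_t}(Y=y)\ge\kappa^n$, Lemma 3 and the convexity of $Q\mapsto V_Q(\Pi)$ give polynomials $G_t$ of degree at most $n$ with

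$$0\le G_t\le\kappa^{-n}\ \text{ on }\mathbb T,\qquad\|\Pi_y-G_tQ_t\|\le\eta .$$

Eventually $\max_{\mathbb T}G_t\ge1-\eta\ge1/2$. By (9), the set $\{G_t<B(\delta,2)^{-n}/4\}$ then has $Q_0$-probability less than $\delta$. So $n^{-1}\log G_0$ and $n^{-1}\log G_1$ are bounded in $Q_0$-probability. Since $Q_0|G_0-\rho G_1|\le2\eta$ and $\eta^{1/n}\to0$, it follows that

$$G_0/G_1\to\rho\quad\text{in }Q_0\text{-probability}.\tag{10}$$

*Step 3: the approximation nearly omits the negative axis.* Let

$$D_t=G_0G_1-G_t\{(1-t)G_1+tG_0\}.$$

As signed measures,

$$D_tQ_t=(1-t)G_1(G_0Q_0-G_tQ_t)+tG_0(G_1Q_1-G_tQ_t),$$

so $Q_t|D_t|\le2\eta\kappa^{-n}$. Fix $R\ge2$. By Markov's inequality and (9), there are numbers $K\to\infty$ such that

$$|D_t(z)|<e^{-nK}\quad\text{for all }|z|\le R\text{ and }t\in[0,1].$$

Put $u=n^{-1}\log|G_0G_1|$ and $\Delta=\{|z|\le R:u(z)\ge-K\}$. By (9), $u\le M$ on $\{|z|\le R\}$, for a constant $M$ that does not change along the sequence.

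On the compact set $\Delta$, the ratio $G_0/G_1$ is finite and nonzero. It is never negative there. Otherwise $(1-t)G_1+tG_0$ would vanish for some $t\in(0,1)$, giving $|G_0G_1|=|D_t|<e^{-nK}$. Hence

$$\varphi=\operatorname{Re}\big\{(1+\sqrt{G_0/G_1}\,)^{-1}\big\}$$

is harmonic near $\Delta$ and takes values in $[0,1]$.

*Step 4: the maximum principle.* Extend $\varphi$ from $\Delta\cap\{|z|=R\}$ to a continuous $[0,1]$-valued function on the circle $|z|=R$. Let $\chi$ be the Poisson integral of this extension. The functions $\varphi$, $\chi$ and $u$ are harmonic on $O=\{|z|<R:u(z)>-K\}$ and continuous on its closure. At each boundary point of $O$, either $\varphi=\chi$ or $u=-K$. The maximum principle therefore gives

$$|\varphi-\chi|\le\frac{M-u}{M+K}\quad\text{on }O.$$

Since $u$ is bounded in $Q_0$-probability and $K\to\infty$, we have $Q_0(O\cap\mathbb T)\to1$ and $\varphi-\chi\to0$ in $Q_0$-probability. By Harnack's inequality, $|\chi(\theta)-\chi(0)|\le2/(R-1)$ for $\theta\in\mathbb T$.

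Pass to a subsequence along which $\chi(0)$ converges. By (10), $(1+\sqrt\rho)^{-1}$ is almost everywhere within $2/(R-1)$ of a constant. Since $R$ is arbitrary, $\rho$ is constant, contradicting $Q_1\ne Q_0$. ∎

## 6 Conclusion

The false confidence theorem says that precise inference is unreliable under complete prior ignorance. Proposition 1 shows that, by the stricter standard of invulnerability, any disagreement between two prior densities is enough in the most common fixed-sample models. Two qualifications matter. The obstruction depends on the design, so the same posterior can be vulnerable under one stopping rule and invulnerable under another. And the unavoidable loss can be very small: for Bernoulli trials with positive analytic prior ratios, it decays exponentially in the sample size.

Some questions remain open. Proposition 3 concerns Bayes posteriors, and I do not know exactly which pairs of priors admit *some* precise invulnerable IM under negative binomial sampling. Proposition 5 does not identify the exponential rate. Finally, Holtz et al. (2011) relate polynomial tails for Bernoulli factories to Hölder smoothness. This suggests a scale of results between parts (a) and (b) of Proposition 4, with corresponding polynomial rates for $v_n$.
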